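# Heavy-tailed denoising on graphs: minimax risk, degree sequences and the fused lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of polynomial tails in estimating a signal of bounded total variation on a general graph. For independent errors with tail exponent $p>2$, the minimax risk is the Gaussian minimax risk plus an explicit function of the degree sequence, up to constants that depend only on $p$. This holds on every connected simple graph with $n$ nodes, provided one of the two terms is of order at least $n^{2/p}$. For $p<8/3$ the degree term is the whole answer, and the ordinary fused lasso is minimax on every graph. We also identify what heavy tails cost the fused lasso itself. It pays for small cuts rather than small degrees, and the two costs agree on all graphs if and only if $p\le 3$. For $p>3$ we remove the difference by a polynomial time correction of the data. As an application, bounded variance signals can be estimated with Gaussian risk bounds when the errors have more than six moments.

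## 1 Introduction

Let $G$ be a connected simple graph with nodes $1,\dots,n$, where $n\ge2$, and edge set $E$. At each node we observe
$$y_i=\theta_i^*+\varepsilon_i. \tag{1}$$
The errors are independent and centered, and the total variation $\|\nabla_G\theta^*\|_1=\sum_{\{i,j\}\in E}|\theta^*_i-\theta^*_j|$ is at most $V$. The standard estimator is the fused lasso (Rudin et al., 1992; Tibshirani et al., 2005),
$$\hat\theta_\lambda(y)=\arg\min_{\theta\in\mathbb R^n}\Big\{\tfrac12\|y-\theta\|^2+\lambda\|\nabla_G\theta\|_1\Big\}. \tag{2}$$
Its sub-Gaussian theory covers chains (Mammen and van de Geer, 1997), grids (Hütter and Rigollet, 2016; Sadhanala et al., 2016) and general graphs (Madrid Padilla et al., 2018).

Heavier tails arise in variance estimation, where one denoises the squares $y_i^2$. This led Madrid Padilla (2022) to bound the error of (2) under a fourth moment condition. Those bounds multiply the sub-Gaussian rates by powers of a truncation level $U_n$. The level is logarithmic for exponential tails, but it is a power of $n$ for polynomial tails, and the accompanying lower bounds use Gaussian errors. This leaves open how much heavy tails really cost, which feature of the graph sets the cost, and whether least squares pays more than it must.

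We answer these questions for the class $\mathcal N_p$, $p>2$, of error vectors with independent coordinates such that
$$\mathbb E\varepsilon_i=0,\qquad \mathrm{pr}(|\varepsilon_i|>t)\le t^{-p}\quad\text{for all }t>0.$$
The errors may be skewed and may have different laws. Define the minimax risk
$$R_p(V)=\inf_{\tilde\theta}\ \sup_{\|\nabla_G\theta^*\|_1\le V}\ \sup_{\varepsilon\in\mathcal N_p}\mathbb E\|\tilde\theta-\theta^*\|^2 ,$$
and let $R_{\rm N}(V)$ be the minimax risk under $N(0,1)$ errors.

### 1.1 Summary of results

Let $d_i$ be the degree of node $i$, and put
$$h(x)=\max(1,x)^{2-p},\qquad D(\lambda)=\sum_{i=1}^n h(\lambda d_i),\qquad \Psi(V)=\inf_{\lambda>0}\{\lambda V+D(\lambda)\}.$$
With $\bar d$ the average degree, items 1 and 2 below hold whenever
$$V\ge 2\bar d\,n^{1/p}. \tag{3}$$

1. On every graph, $R_p(V)\asymp R_{\rm N}(V)+\Psi(V)$. No logarithmic factor is lost.

2. We have $R_p(V)\asymp\Psi(V)$, and the fused lasso attains this risk, in three cases: all graphs when $p<8/3$, all graphs of bounded average degree when $p\le4$ and $V\le n$, and grids of dimension $d\ge2$ under canonical scaling for every $p$. On grids the mean squared error is of order $n^{-(p-2)/\{d(p-1)\}}$.

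3. On every graph, the heavy-tail term of the fused lasso is obtained from $D(\lambda)$ by replacing the degrees with a sequence of cut sizes. This changes nothing when $p\le3$. For every $p>3$ it can cost a power of $n$.

4. For $p>3$, a correction of the data reduces that term to $D(\lambda)$. For bounded signals a simpler correction removes it altogether, which gives variance estimators whose risk bounds are free of $U_n$.

### 1.2 Other related work

Sadhanala et al. (2022) treat sub-exponential errors on lattices. Averkamp and Houdré (2005) study wavelet thresholding on an interval under moment conditions, and use a median filter for symmetric heavy-tailed errors. Median and quantile methods (Brown et al., 2008; Madrid Padilla and Chatterjee, 2022) tolerate very heavy tails, but under skewed errors their target is not the mean. Han and Wellner (2019) and Kuchibhotla and Patra (2022) ask how many moments least squares needs over general function classes, and Li and Neykov (2026) study minimaxity in robust nonparametric regression. Recent work on (2) gives pointwise formulas on general graphs (Chatterjee and Ghoshal, 2026) and sharp Gaussian bounds on planar grids (Zhang, 2026).

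We borrow several ideas. Our minimax lower bound hides spikes among outliers, as in the sparse vector model of Comminges et al. (2021). The net argument in Lemma 6 is classical (Birgé, 1983; Neykov, 2023). Lemma 7 combines the depth-first search lemma of Madrid Padilla et al. (2018) with optimal spanning tree packings (Fujishige, 1980; Thorup, 2007). The dyadic treatment of outliers is in the spirit of the Calderón–Zygmund decomposition and of Komlós et al. (1975).

### 1.3 Notation

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p$ unless stated otherwise. The vector $g$ is standard Gaussian, and $[x]_t$ is $x$ clipped to $[-t,t]$. For a set of nodes $S$, $|\partial S|$ is the number of edges leaving $S$. Note that $h(xy)\ge h(x)h(y)$. We let $\lambda_*$ solve $\lambda V=D(\lambda)$, so that $\lambda_*V\le\Psi(V)\le2\lambda_*V$.

Let $\mathcal Z=\{u:\langle u,\Delta\rangle\le\|\nabla_G\Delta\|_1\text{ for all }\Delta\}$. By convex duality, $z-\hat\theta_\lambda(z)$ is the projection of $z$ onto $\lambda\mathcal Z$, and
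$$\Phi_\lambda(z):=\|\hat\theta_\lambda(z)\|^2=\mathrm{dist}^2(z,\lambda\mathcal Z)=\sup_\Delta\{2\langle z,\Delta\rangle-\|\Delta\|^2-2\lambda\|\nabla_G\Delta\|_1\}. \tag{4}$$
We write $\Gamma(\lambda)=\mathbb E\Phi_\lambda(g)$ for the risk of the fused lasso on pure Gaussian noise. We use repeatedly that the variation of a vector along a depth-first search (DFS) order is at most twice its total variation (Madrid Padilla et al., 2018, Lemma 1).

### 1.4 Outline

Section 2 gives the minimax risk. Section 3 treats the fused lasso, its correction and variance estimation. The proofs are in the appendices.

## 2 Minimax risk

**Theorem 1.** *For every connected simple graph, $p>2$ and $V>0$, we have $R_p(V)\lesssim R_{\rm N}(V)+\Psi(V)$. If $\max\{R_{\rm N}(V),\Psi(V)\}\ge n^{2/p}/2$, and in particular if (3) holds, then*
$$R_p(V)\asymp R_{\rm N}(V)+\Psi(V).$$

**Remark 1.** The threshold $n^{2/p}$ is the squared size of the largest error. When $\lambda_*\min_i d_i\ge1$, the degree term has the closed form
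$$\Psi(V)\asymp\Big(\sum_i d_i^{\,2-p}\Big)^{1/(p-1)}V^{(p-2)/(p-1)}.$$
Theorem 1 remains true if $\mathcal N_p$ is reduced to the errors with $\mathbb E|\varepsilon_i|^p\le1$. It also remains true for i.i.d. errors from one suitable symmetric law known to the statistician. See Appendix E.

In the following cases the Gaussian term can be dropped.

**Theorem 2.** *Assume (3). In each case below $R_p(V)\asymp\Psi(V)$, and the fused lasso with $\lambda=C\lambda_*$ attains this risk.*

1. ***General graphs.** The graph is arbitrary and $2<p<8/3$.*
2. ***Sparse graphs.** We have $\bar d\le L$, $V\le n$ and $2<p\le4$. Then $\Psi(V)/n\asymp(V/n)^{(p-2)/(p-1)}$.*
3. ***Grid graphs.** The graph is the $d$-dimensional grid with $d\ge2$, $V=n^{1-1/d}$, and $p>2$. Then $\Psi(V)/n\asymp n^{-(p-2)/\{d(p-1)\}}$.*

*The constants in cases 2 and 3 also depend on $L$ and $d$, respectively.*

**Remark 2.** With only four moments, the general graph bound of Madrid Padilla (2022) needs $U_n$ of order $n^{1/4}$. It then gives a mean squared error of $n^{1/3}(V/n)^{2/3}$, up to logarithms. Theorem 2 removes the factor $n^{1/3}$ and shows that $(V/n)^{2/3}$ is minimax on every sparse graph in its range. Thus, with four moments, a grid is no easier than a chain.

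## 3 The fused lasso

### 3.1 A two-sided bound

Let $\kappa(s)\ge1$ be the largest number of disjoint nonempty node sets that each satisfy $|\partial S|\le s$. Define the *cut sequence* $b_j=\min\{s\ge0:\kappa(s)\ge j\}$, and put
$$H(\lambda)=\sum_{j=1}^n h(\lambda b_j).$$
Allowing only singletons would give the sorted degrees, so $H\ge D$.

**Theorem 3.** *For every connected simple graph, $p>2$, $\lambda>0$, $\theta^*\in\mathbb R^n$ and $\varepsilon\in\mathcal N_p$,*
$$\mathbb E\|\hat\theta_\lambda(y)-\theta^*\|^2\le C\{\Gamma(c\lambda)+H(\lambda)\}+4\lambda\|\nabla_G\theta^*\|_1. \tag{5}$$
*Conversely, at $\theta^*=0$,*
$$\sup_{\varepsilon\in\mathcal N_p}\mathbb E\|\hat\theta_\lambda(y)\|^2\ge c\{\Gamma(C\lambda)+H(\lambda)\}. \tag{6}$$
*Moreover, $H(\lambda)\lesssim1+D(\lambda)$ if $p\le3$. The same holds for every $p$, with a constant depending on $L$, if $\bar d$ is at most $L$ times the edge connectivity.*

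The next example shows that neither $3$ in Theorem 3 nor $8/3$ in Theorem 2 can be increased.

**Example 1.** Join a hub by one edge to each of $Q$ disjoint cliques of large even size $m$. Every vector $u$ with zero sum lies in $m\|u\|_\infty\mathcal Z$, because $\langle u,\Delta\rangle=\sum_iu_i(\Delta_i-\Delta_{\rm hub})$.

Let $p>3$, $Q=\lceil m^{2p+5}\rceil$ and $V=m^7$, so that (3) holds. If $\lambda\le m^2$, then (6) gives the fused lasso a risk of at least $cQh(m^2)\gtrsim m^9$. If $\lambda\ge m^2$, let $\theta^*$ equal $m$ on $m^6/2$ cliques, $-m$ on another $m^6/2$, and zero elsewhere. This signal has total variation $V$ and lies in $\lambda\mathcal Z$. With $\varepsilon=0$, the estimate is zero and the loss is $m^9$. So every fixed $\lambda$ has worst-case risk $\gtrsim m^9$.

Now put $\alpha=(p-3)/(p-1)$ and $\lambda=m^{2-\alpha}$. Then $\lambda V+D(\lambda)\asymp m^{9-\alpha}$. Also $\Gamma(\lambda)\lesssim1$, because $\|g-\bar g\mathbf 1\|_\infty\le\lambda/m$ outside an event of superpolynomially small probability. Theorem 4 below therefore attains risk $\lesssim m^{9-\alpha}$, and the fused lasso loses a power of $n$.

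For the other threshold, let $p>8/3$, let $Q$ be a large power of $m$, and take $V=Q/\sqrt m$. Assouad's lemma, applied to signals equal to $\pm m^{-1/2}$ on the cliques, gives $R_{\rm N}(V)\gtrsim Q$. The choice $\lambda=m^{1/2-\eta}$, with $\eta>0$ small, gives $\Psi(V)=o(Q)$.

### 3.2 A corrected estimator

In Example 1, a single outlier moves a whole clique. Clipping the outliers introduces bias when the errors are skewed, so we keep their mass and spread it out. Throughout this section $p>3$.

**The spreading map.** Let $M_k=K2^{k/a}$, where $a=(p+1)/2$ and $K$ is a large constant. For $z\in\mathbb R^m$, consider the binary tree of dyadic intervals that meet $[m]=\{1,\dots,m\}$, rooted at the smallest one containing $[m]$.

- The singleton $\{i\}$ receives $z_i$.
- An interval $I$ of length $2^k$ that receives a total of $X_I$ keeps $[X_I]_{M_k}$ and passes the rest to its parent. The root keeps everything it receives.
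- Each interval spreads what it keeps uniformly over $I\cap[m]$.

Call the resulting vector $\mathsf S(z)$. For $\lambda\ge1$, let $\mathsf S_\lambda$ apply $\mathsf S$ along a DFS order of $G$. For $\lambda<1$, take the random weighted ordering of Lemma 7, cut its links of weight less than $1/\lambda$, apply $\mathsf S$ to each resulting interval, and average over the ordering.

**Residuals.** If $\theta^*$ is unbounded, we must spread residuals instead of observations. For an integer $m$, split a DFS order into consecutive blocks with sizes in $[m,2m)$, using one block if $n<m$. Let $W_i(m)$ be the set of neighbors of $i$ if $d_i\ge m$, and the block containing $i$ otherwise. Put
$$\Lambda=\max(1,\lambda),\qquad m'=\lceil8\sqrt\Lambda\rceil,\qquad t_i=16\max(1,\lambda d_i),\qquad t'=16\sqrt\Lambda .$$
Assign the nodes to two groups by independent fair coins. Let $W_i'$ be the part of $W_i(m')$ in the group that does not contain $i$. Call $i$ *regular* if $|W_i'|\ge|W_i(m')|/4$. With $\mu_i$ and $\mu_i'$ the medians of $y$ over $W_i(8)$ and $W_i'$, set
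$$z_i=\big[\,y_i-\mu_i-[\mu_i'-\mu_i]_{2t'}\,\big]_{2t_i}$$
for regular $i$, and $z_i=0$ otherwise. Let $z^{(l)}$ equal $z$ on group $l$ and zero elsewhere. The corrected data are
$$\tilde y=y-z+\mathsf S_\lambda(z^{(1)})+\mathsf S_\lambda(z^{(2)}).$$
They can be computed in time $O(n+|E|)$ when $\lambda\ge1$, and in polynomial time in general.

**Theorem 4.** *Let $G$ be a connected simple graph, $p>3$ and $\lambda>0$.*

1. ***General signals.** For every $\theta^*$ and every $\varepsilon\in\mathcal N_p$,*
$$\mathbb E\|\hat\theta_{C\lambda}(\tilde y)-\theta^*\|^2\lesssim\Gamma(\lambda)+D(\lambda)+\lambda\|\nabla_G\theta^*\|_1 .$$
2. ***Bounded signals.** Suppose that the $y_i$ are independent, $\mathbb Ey=\theta^*$, and $\mathrm{pr}(|y_i|>t)\le(B/t)^p$ for all $t>0$. With $K$ and the other constants depending also on $B$,*
$$\mathbb E\|\hat\theta_{C\lambda}\{\mathsf S_\lambda(y)\}-\theta^*\|^2\lesssim\Gamma(\lambda)+\lambda\|\nabla_G\theta^*\|_1 .$$

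**Remark 3.** Boundedness alone does not help the ordinary fused lasso. In case 3 of Theorem 2, (6) gives a risk $\gtrsim\Psi(V)$ at $\theta^*=0$ whenever $\lambda\le\lambda_*$. For $\lambda\ge\lambda_*$, let $\theta^*$ equal $1/3$ on a boundary slab of width $\lfloor\lambda_*\rfloor$, equal $-1/3$ on the next such slab, and vanish elsewhere. This signal has total variation $V$, lies in $\lambda\mathcal Z$, and has squared norm of order $\Psi(V)$. Without noise, it is estimated by zero.

### 3.3 Variance estimation

Consider the model $y_i=\theta_i^*+(v_i^*)^{1/2}\epsilon_i$, with independent $\epsilon_i$ of mean zero and variance one. We follow the construction of Madrid Padilla (2022), but insert the spreading map. With squares taken coordinatewise, let
$$\hat v_i=\hat\theta_{C\lambda}\{\mathsf S_\lambda(y^2)\}_i-\big[\hat\theta_{C\lambda}\{\mathsf S_\lambda(y)\}_i\big]_1^2 .$$

**Corollary 5.** *Suppose that $\|\theta^*\|_\infty,\|v^*\|_\infty\le1$ and $\|\nabla_G\theta^*\|_1+\|\nabla_Gv^*\|_1\le V$. Suppose also that $\max_i\mathbb E|\epsilon_i|^{2p}\le B_0$ for some $p>3$. Then, with constants depending on $p$ and $B_0$,*
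$$\mathbb E\|\hat v-v^*\|^2\lesssim\Gamma(\lambda)+\lambda V.$$
*For a suitable $\lambda$, the mean squared error is $O\{(V/n)^{2/3}+1/n\}$ on every connected graph. It is $O\{(1+V\log n)/n\}$ on grids of fixed dimension $d\ge2$.*

Under canonical scaling, the grid bound is within a factor $\log n$ of the lower bound $n^{-1/d}$ that Madrid Padilla (2022) gives for Gaussian errors.

## 4 Conclusion

The unavoidable cost of heavy tails depends on a graph only through its degrees. The cost to least squares depends on its cuts, and spreading the outliers removes the difference.

Some questions remain open. We do not determine the minimax risk when both terms of Theorem 1 are below $n^{2/p}/2$. Our tuning uses $p$, $V$ and the error scale. Finally, the estimator behind Theorem 1 searches over a net. Our polynomial time estimators have the optimal heavy-tail term, but their Gaussian term is the fused lasso bound $\inf_\lambda\{\Gamma(\lambda)+\lambda V\}$.

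## Appendix A. A general upper bound

Write $\xi\preceq\xi'$ if $\mathbb Ef(\xi)\le\mathbb Ef(\xi')$ for every convex $f$. We use two facts about this order.

**(F1)** If $\xi_k\preceq c_kg$ for each $k$, with arbitrary dependence, then $\sum_k\xi_k\preceq(\sum_kc_k)g$. This is Jensen's inequality.

**(F2)** Let the sets $I$ be disjoint and of size $m$. If the $Z_I$ are independent, centered and bounded by $M$, then $\sum_IZ_I\mathbf 1_I/m\preceq2Mm^{-1/2}g$. Indeed, each $Z_I$ is dominated by $M$ times a random sign, and hence by $M\sqrt{\pi/2}$ times a standard normal. The order is preserved under independent products, and an orthogonal projection of $g$ is dominated by $g$.

Call a random vector $\zeta$ *$(\lambda,A)$-tame* if $\zeta\preceq\xi+u+r$, where
$$\xi\preceq Cg,\qquad u\in C\lambda\mathcal Z\ \text{ almost surely},\qquad \mathbb E\|r\|^2\le CA. \tag{7}$$
No independence among $\xi$, $u$ and $r$ is required.

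**Lemma 6.** *Let $y'=\theta^*+\zeta$, where $\|\nabla_G\theta^*\|_1\le V$ and $\zeta$ is $(\lambda,A)$-tame.*

*(a) With $C$ as in (7), $\mathbb E\|\hat\theta_{2C\lambda}(y')-\theta^*\|^2\le 2C^2\Gamma(\lambda)+2CA+8C\lambda V$.*

*(b) There is an estimator, depending only on $y'$, $G$ and $V$, whose risk is $\lesssim R_{\rm N}(V)+A+\lambda V$.*

*Proof.* (a) Let $\tau=2C\lambda$ and $\Delta=\hat\theta_\tau(y')-\theta^*$. The optimality condition and the triangle inequality give
$$\|\Delta\|^2\le\langle\zeta,\Delta\rangle-\tau\|\nabla_G\Delta\|_1+2\tau V.$$
By (4), $\|\Delta\|^2\le\Phi_\tau(\zeta)+4\tau V$. The function $\Phi_\tau$ is convex, and $\Phi_\tau(\xi+u+r)\le2\Phi_{C\lambda}(\xi)+2\|r\|^2$. Finally, $\mathbb E\Phi_{C\lambda}(\xi)\le C^2\Gamma(\lambda)$.

(b) Let $\Theta=\{\theta:\|\nabla_G\theta\|_1\le V\}$ and $\rho^2=8R_{\rm N}(V)$. Constant signals show that $R_{\rm N}(V)\ge1$. Suppose that $M\ge2$ points of $\Theta$ are $\rho$-separated and lie in a ball of radius $2\rho$. Fano's inequality gives
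$$\frac{\rho^2}8\ge\frac{\rho^2}4\Big(1-\frac{8\rho^2+\log2}{\log M}\Big),$$
so $M\le M_*:=e^{18\rho^2}$.

Since $\Theta$ is convex, we may shrink toward the center of a ball. Hence, for $s\ge\rho$ and $x\in\Theta$, the part of $\Theta$ within $2s$ of $x$ is covered by $M_*$ balls of radius $s$ centered in $\Theta$. Let $\mathcal M$ be a maximal $\rho$-separated subset of $\Theta$, and let $\theta_0\in\mathcal M$ be within $\rho$ of $\theta^*$. For $j\ge1$, at most $M_*^j$ points of $\mathcal M$ lie within $2^j\rho$ of $\theta_0$.

Let $\tilde\theta$ be a point of $\mathcal M$ nearest to $y'$, and put $\Delta=\tilde\theta-\theta_0$. From $\|\Delta\|^2\le2\langle\zeta,\Delta\rangle+2\rho\|\Delta\|$ we obtain
$$\|\Delta\|^2\le8\rho^2+\max_{\delta\in\mathcal M-\theta_0}\{4\langle\zeta,\delta\rangle-\|\delta\|^2/2\}.$$
The maximum is convex in $\zeta$, and $\|\nabla_G\delta\|_1\le2V$. By (7), its expectation is at most
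$$8C\lambda V+16CA+\mathbb E\max_\delta\{4C\langle g,\delta\rangle-\|\delta\|^2/4\}.$$
With $t=1/(64C^2)$, the last term is at most
$$\frac1t\log\sum_\delta e^{-t\|\delta\|^2/8}\le\frac1t\log\Big(M_*+\sum_{j\ge1}M_*^{j+1}e^{-t4^j\rho^2/8}\Big)\lesssim\rho^2 .\qquad\square$$

## Appendix B. Auxiliary lemmas

A *chain* is an ordering of the nodes together with weights $w_1,\dots,w_{n-1}$ on the links between consecutive nodes. A chain *carries $u$ at level $\lambda$* if the entries of $u$ sum to zero and, for every $j$, the sum of the first $j$ entries has absolute value at most $\lambda w_j$.

**Lemma 7.** *There is a random chain $\pi$, with weights at least one, that has the following properties.*

*(a) If each realization $\pi$ carries $u^\pi$ at level $\lambda$, then $\mathbb E_\pi u^\pi\in8\lambda\mathcal Z$.*

*(b) For every realization and every $s>0$, cutting the links with $w_j<s$ leaves $m$ intervals whose boundary sizes in $G$ sum to at most $4sm$. In particular, $m\le2\kappa(8s)$.*

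*Its law can be computed in polynomial time.*

*Proof.* Let $x$ be the point of least Euclidean norm in the convex hull of the edge indicators of spanning trees. Write $x=\mathbb E\mathbf 1_T$ for a random spanning tree $T$. Both steps take polynomial time (Fujishige, 1980; Grötschel et al., 1988). Every spanning tree satisfies $\langle x,\mathbf 1_T\rangle\ge\|x\|^2$, so equality holds for each realization. Each realization is therefore a minimum spanning tree for the weights $x$.

For $e\in T$, let $c_e$ be the largest power of two not exceeding $1/x_e$. Let $T_t$ be the forest of edges with $c_e\ge t$. We order the components of $T_t$ by downward induction over powers of two $t\ge1$, starting from singletons.

A component $F$ of $T_t$ is a union of components $F_1,\dots,F_q$ of $T_{2t}$. Number these in the order in which a DFS of $F$ first meets them, at nodes $a_1,\dots,a_q$. Concatenate their orderings, and give the new links weight $t$. The increment of a vector $\Delta$ across the $l$th new link is at most $|\Delta_{a_l}-\Delta_{a_{l+1}}|$ plus its variations on the trees $F_l$ and $F_{l+1}$. The new increments thus sum to at most four times the variation of $\Delta$ on $F$. Summing over $t$ gives
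$$\sum_jw_j|\Delta_{\pi(j+1)}-\Delta_{\pi(j)}|\le8\sum_{e\in T}c_e|(\nabla_G\Delta)_e| .$$
Since $x_ec_e\le1$, the right side has mean at most $8\|\nabla_G\Delta\|_1$. Summation by parts proves (a).

For (b), we may assume $s>1$. Let $t\in[s,2s)$ be a power of two. The intervals are the components of $T_t$. By the minimum spanning tree property, they are also the components of the graph with edge set $\{e\in E:x_e\le1/t\}$. Hence every realization of $T$ has exactly $m-1$ edges with $x_e>1/t$. Averaging gives $\sum_{e:x_e>1/t}x_e=m-1$, so $G$ has at most $tm$ such edges. The boundary sizes therefore sum to at most $4sm$, and at least half of them are at most $8s$. $\square$

The next lemma controls an overflow process. Let $X_1,\dots,X_m\ge0$ be independent with $\mathrm{pr}(X_i>t)\le(B/t)^p$, and set $X_i=0$ for $i>m$. Fix $a\in(2,p)$ and let $M_k=K2^{k/a}$. Define *loads* on dyadic intervals by $A_{\{i\}}=X_i$ and
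$$A_I=\sum_{J\text{ child of }I}O_J,\qquad\text{where } O_J=A_J1\{A_J>M_k\}\text{ for }|J|=2^k .$$
Let $I_k(i)$ be the dyadic interval of length $2^k$ containing $i$. Let $\ell(i)$ be the first $k$ with $A_{I_k(i)}\le M_k$. By induction, for $|I|=2^k$,
$$A_I=\sum_{i\in I:\ \ell(i)\ge k}X_i,\qquad\text{and hence}\qquad\sum_{i\in I:\ \ell(i)=k}X_i\le M_k. \tag{8}$$

**Lemma 8.** *If $K/B$ exceeds a constant depending on $p$ and $a$, then for $|J|=2^k$ and $t\ge0$,*
$$\mathrm{pr}\{\ell(i)>k\}\le2(B/M_k)^p,\qquad \mathrm{pr}(O_J>t)\le2\,|J\cap[m]|\,\{B/\max(t,M_k)\}^p.$$

*Proof.* Take $B=1$, and define
$$\nu_k=\sup_{i,\,t>0}t^p\,\mathrm{pr}\{\ell(i)>k,\ A_{I_k(i)}>t\}.$$
The event $\ell(i)>k$ forces $A_{I_k(i)}>M_k$. The event $O_J>0$ forces $\ell(j)>k$ for some $j\in J\cap[m]$. So both claims hold with $\nu_k$ in place of $2$.

Let $I=I_k(i)$, and let $J$ be its sibling. On $\{\ell(i)>k\}$, the load of their parent is $A_I+O_J$. If this exceeds $t$, then either $A_I>t$, or $O_J>t/2$, or both $A_I>t/2$ and $O_J>0$. The variables in $I$ and $J$ are independent, so
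$$\nu_{k+1}\le\nu_k\big(1+2^{p+1}2^k\nu_kM_k^{-p}\big).$$
We have $\nu_0\le1$. Since $a<p$, the sum $\sum_k2^kM_k^{-p}$ is as small as we wish when $K$ is large. Induction gives $\nu_k\le2$. $\square$

The first part of the next lemma is a taut string estimate; compare Lifshits and Setterqvist (2015).

**Lemma 9.** *(a) For every $b>0$, a standard Gaussian vector in $\mathbb R^m$ can be written as $u+r$, where $u$ has zero sum and partial sums bounded by $b$, and $\mathbb E\|r\|^2\lesssim1+m/b^2$.*

*(b) On every connected graph, $\kappa(8/\lambda)\lesssim\Gamma(\lambda)\lesssim1+n/\lambda^2$.*

*(c) On the $d$-dimensional grid with $d\ge2$, $\Gamma(\lambda)\lesssim1$ for $\lambda\ge C_d\log n$.*

*Proof.* (a) Represent the vector as the unit increments of a Brownian motion $W$. Let $\tau_0=0$, and let $\tau_1,\tau_2,\dots$ be the successive times at which $W$ has moved by $b/4$. Let $f$ interpolate $W$ linearly between these times, so that $|W-f|\le b/2$.

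The energy of $f$ on the $k$th piece is $(b/4)^2/(\tau_k-\tau_{k-1})$, whose mean is a finite absolute constant. The expected number of pieces needed to cover $[0,m]$ is $\lesssim1+m/b^2$. Wald's identity gives $\mathbb E\int_0^m(f')^2\lesssim1+m/b^2$.

Add to $f$ the linear function that makes it agree with $W$ at time $m$. That function is bounded by $b/2$, and its energy is at most $2W(m)^2/m+2\int_0^m(f')^2$. Let $r$ be the vector of unit increments of the sum.

(b) For the upper bound, apply (a) along a DFS order with $b=\lambda/2$. For the lower bound, take $\kappa(8/\lambda)$ disjoint sets with $\lambda|\partial S|\le8$, and restrict (4) to combinations of their indicators. This gives $\Phi_\lambda(g)\ge\sum_S(|S|^{-1/2}|\langle g,\mathbf 1_S\rangle|-8)_+^2$.

(c) The columns of the pseudoinverse $\nabla_G^+$ have norm at most $C_d'\sqrt{\log n}$ (Hütter and Rigollet, 2016, Propositions 4 and 6). Hence $\|(\nabla_G^+)^\top g\|_\infty\le\lambda$ with probability at least $1-n^{-2}$. On that event $g-\bar g\mathbf 1\in\lambda\mathcal Z$, so $\Phi_\lambda(g)\le n\bar g^2$. On its complement, use $\Phi_\lambda(g)\le\|g\|^2$. $\square$

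Finally, summing a geometric series for each $b_j$ shows that, for fixed $\rho>1$ and $L>0$,
$$H(\lambda)\asymp\sum_{k\ge0}\rho^{-k(p-2)}\kappa(L\rho^k/\lambda), \tag{9}$$
with constants depending also on $\rho$ and $L$. The same holds for $D$, with $\#\{i:d_i\le s\}$ in place of $\kappa(s)$.

## Appendix C. Proof of Theorem 3

**Proof of (5).** By Lemma 6(a), and since $H(c\lambda)\asymp H(\lambda)$, it suffices to prove the following claim:
$$\text{every }\varepsilon\in\mathcal N_p\text{ is }(\lambda,H(\lambda))\text{-tame, for every }\lambda>0. \tag{10}$$
By symmetrization, $\varepsilon\preceq2\zeta$. Here $\zeta_i=s_iX_i$, with $X_i=|\varepsilon_i|$ and independent random signs $s_i$. Fix a chain from Lemma 7 and label the nodes by their positions. Run the overflow process with $a=(p+2)/2$.

At level $k$, call link $j$ *weak* if $\lambda w_j<M_k$. Also call the link from $n$ to $n+1$ weak. Cutting the dyadic intervals of length $2^k$ at the weak links partitions $[n]$ into pieces. A piece is *whole* if it has length $2^k$, and *broken* otherwise. There are at most twice as many broken pieces as weak links. By Lemma 7(b), there are at most $4\kappa(8M_k/\lambda)$ of them.

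Let $P(i)$ be the piece at level $\ell(i)$ that contains $i$, and define
$$\xi=\sum_{i:\,P(i)\text{ whole}}\zeta_i\frac{\mathbf 1_{P(i)}}{|P(i)|},\qquad r=\sum_{i:\,P(i)\text{ broken}}\zeta_i\frac{\mathbf 1_{P(i)}}{|P(i)|},\qquad u=\zeta-\xi-r .$$

The $j$th partial sum of $u$ is the net mass moved across link $j$. By (8), level $k$ moves at most $M_k$ across it. It moves nothing unless $M_k\le\lambda w_j$. The chain therefore carries $u$ at level $C\lambda$.

Given $X$, the amounts placed on the whole pieces of level $k$ are independent, centered and bounded by $M_k$. Since $a>2$, (F1) and (F2) give $\xi\preceq(\sum_k2M_k2^{-k/2})g=Cg$.

For $r$, the random signs remove the cross terms. By (8) and Lemma 8, $\mathbb E[X_i^21\{\ell(i)=k\}]\lesssim M_k^{2-p}$. Using (9),
$$\mathbb E\|r\|^2=\sum_k\ \sum_{P\text{ broken at level }k}\frac1{|P|}\sum_{i\in P}\mathbb E[X_i^21\{\ell(i)=k\}]\lesssim\sum_kM_k^{2-p}\kappa(8M_k/\lambda)\lesssim H(\lambda).$$
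Now average the decomposition over the chain. Lemma 7(a) handles $u$, and Jensen's inequality handles $\xi$ and $r$. This proves (10).

**Proof of (6).** A constant multiple $cg$ belongs to $\mathcal N_p$ and gives risk $c^2\Gamma(\lambda/c)$. For the other term, take i.i.d. errors with density
$$f(x)=\tfrac p2(1+|x|)^{-p-1}. \tag{11}$$
For $k\ge0$, let $\mathcal F_k$ be a family of $\kappa(2^k/\lambda)$ disjoint sets with $\lambda|\partial S|\le2^k$. Let $J_k=[2^{k+2},2^{k+3})$. In (4), use
$$\Delta=\sum_{k\ge0}\sum_{S\in\mathcal F_k}\sum_{i\in S}\varepsilon_i1\{|\varepsilon_i|\in J_k\}\frac{\mathbf 1_S}{|S|}.$$
Put $\Sigma=\sum_k|\mathcal F_k|\,\mathbb E[\varepsilon_1^21\{|\varepsilon_1|\in J_k\}]$. By (9), $\Sigma\asymp H(\lambda)$. The errors are symmetric and the $J_k$ are disjoint, so $\mathbb E\langle\varepsilon,\Delta\rangle=\mathbb E\|\Delta\|^2=\Sigma$. Also
$$\lambda\,\mathbb E\|\nabla_G\Delta\|_1\le\sum_k2^k|\mathcal F_k|\,\mathbb E[|\varepsilon_1|1\{|\varepsilon_1|\in J_k\}]\le\Sigma/4.$$
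Hence $\mathbb E\Phi_\lambda(\varepsilon)\ge\Sigma/2$.

**Comparison of $H$ and $D$.** Suppose that $|\partial S|\le s$ and that all degrees in $S$ exceed $2s$. Each $i\in S$ then has more than $d_i/2$ neighbors in $S$. So $|S|>d_i/2$, and $\sum_{i\in S}1/d_i>1/2$. It follows that
$$\kappa(s)\le\#\{i:d_i\le2s\}+2\sum_i1/d_i .$$
For $s<1$, connectedness gives $\kappa(s)=1$. Inserting these bounds in (9) yields
$$H(\lambda)\lesssim1+D(\lambda)+h(\lambda)\sum_i1/d_i.$$
If $p\le3$, then $h(\lambda)/d_i\le h(\lambda)h(d_i)\le h(\lambda d_i)$, which proves the first claim.

If the edge connectivity is $k$, then $b_j\ge k$ for $j\ge2$, so $H(\lambda)\le1+nh(\lambda k)$. At least half of the degrees are at most $2\bar d$, so
$$D(\lambda)\ge\tfrac n2h(2\bar d\lambda). \tag{12}$$
This proves the second claim. $\square$

## Appendix D. Proofs of Theorem 4 and Corollary 5

**Lemma 10.** *Let $p>3$. The map $\mathsf S_\lambda$ is 2-Lipschitz. Suppose that $z$ has independent coordinates with $\mathrm{pr}(|z_i|>t)\le(B/t)^p$, and that $K$ is as in Lemma 8. Then*
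$$\mathsf S_\lambda(z)-\mathbb Ez=\xi+u+r,$$
*where (7) holds with $A=\kappa(8/\lambda)$ and $C$ depending on $p$ and $B$.*

*Proof.* First consider $\mathsf S$ on $\mathbb R^m$. Let $U_I$ be the uniform probability vector on $I\cap[m]$. The map is continuous and piecewise affine. On each affine piece, every interval either keeps an increment or passes all of it on. The linear part therefore sends the $i$th basis vector to $U_{I(i)}$, for some dyadic $I(i)\ni i$. Its transpose is dominated pointwise by the dyadic maximal function, so its norm is at most 2 by Doob's inequality.

Let $Y_I$ be the amount that $I$ passes on, with $Y_I=0$ at the root. Run the overflow process on the $|z_i|$. By induction, $|Y_I|\le O_I$. For $|I|=2^k$, Lemma 8 then gives
$$\mathbb E|Y_I|\lesssim2^kM_k^{1-p},\qquad \mathbb EX_I^2\lesssim|I\cap[m]|\,M_k^{2-p}. \tag{13}$$
Writing $I^+$ for the parent of $I$, we have
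$$\mathsf S(z)=\sum_I(X_I-Y_I)U_I=z+\sum_{I\ne\text{root}}Y_I(U_{I^+}-U_I).$$
Let $u=\mathbb E\mathsf S(z)-\mathbb Ez$, which has zero sum. At each level, at most two terms of the last sum affect a given partial sum. The partial sums of $u$ are thus bounded by $C\sum_k2^kM_k^{1-p}$. This series converges because $a<p-1$.

Next split $\mathsf S(z)-\mathbb E\mathsf S(z)$, using the first expression for $\mathsf S(z)$. Let $\xi$ collect the terms of the non-root intervals contained in $[m]$. At level $k$, their centered coefficients are independent and bounded by $2M_k$. Since $a>2$, (F1) and (F2) give $\xi\preceq Cg$. The two requirements $2<a<p-1$ are the reason for assuming $p>3$.

The remainder $r$ has at most one term per level. By (13), $(\mathbb E\|r\|^2)^{1/2}\lesssim\sum_kM_k^{1-p/2}\lesssim1$.

For $\lambda\ge1$, the DFS inequality finishes the proof. For $\lambda<1$, each chain is cut into at most $2\kappa(8/\lambda)$ intervals, whose internal links satisfy $\lambda w_j\ge1$. Concatenate the decompositions, applying (F2) to all blocks of a given level at once. Then average over the chain using Lemma 7(a). $\square$

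Part 2 of Theorem 4 follows from Lemmas 10, 6(a) and 9(b). Part 1 follows in the same way from the next lemma.

**Lemma 11.** *Let $p>3$, $\varepsilon\in\mathcal N_p$ and $\|\nabla_G\theta^*\|_1\le V$. Then $\tilde y-\theta^*$ is $(\lambda,\ \lambda V+D(\lambda)+\kappa(8/\lambda))$-tame.*

*Proof.* Let $\delta_i=-[\mu_i'-\theta_i^*]_{16}$ for regular $i$, and $\delta_i=0$ otherwise. Put $e=z-\varepsilon-\delta$. Since $\mathsf S_\lambda$ is 2-Lipschitz,
$$\tilde y-\theta^*=\sum_{l=1}^2\big[\mathsf S_\lambda\{(\varepsilon+\delta)^{(l)}\}-\delta^{(l)}\big]+r_0,\qquad\|r_0\|\le5\|e\|.$$
Condition on the groups and on the errors outside group $l$. Then $\delta^{(l)}$ is fixed, and $(\varepsilon+\delta)^{(l)}$ has independent coordinates with mean $\delta^{(l)}$. Lemma 10 applies with $B=17$. By (F1), it remains to prove
$$\mathbb E\|e\|^2\lesssim\lambda V+D(\lambda)+1. \tag{14}$$

*A deterministic bound.* For regular $i$, put $b=\mu_i-\theta_i^*$ and $b'=\mu_i'-\theta_i^*$. Then
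$$e_i=\big[\varepsilon_i-b-[b'-b]_{2t'}\big]_{2t_i}-\varepsilon_i+[b']_{16}.$$
This vanishes when $|\varepsilon_i|\le t_i$, $|b|\le t'$ and $|b'|\le16$. Moving the three arguments into these ranges one at a time gives
$$|e_i|\le(|\varepsilon_i|-t_i)_++\min\{4t_i,(|b|-t')_+\}+\min\{4t',(|b'|-16)_+\}.$$

For a nonempty set $W$, let $\beta$ be four times the average of $|\theta^*_j-\theta^*_i|$ over $j\in W$. Let $q$ be the $\lceil|W|/4\rceil$th largest of the $|\varepsilon_j|$ on $W$. More than half of the $y_j$ on $W$ lie within $\beta+q$ of $\theta_i^*$, and hence so does their median. Write $\beta_i,q_i$ for these quantities on $W_i(8)$, and $\beta_i',q_i'$ for those on $W_i'$. We obtain
$$e_i^2\lesssim(|\varepsilon_i|-t_i)_+^2+(q_i-t')_+^2+(q_i'-16)_+^2+\min(t_i,\beta_i)^2+\min(t',\beta_i')^2. \tag{15}$$

*The noise terms.* The first term of (15) has mean $\lesssim h(\lambda d_i)$. On a set of size $m$, a union bound gives $\mathrm{pr}(q>t)\le2^mt^{-p\lceil m/4\rceil}$. Hence, for $\tau\ge1$,
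$$\mathbb E(q-16\tau)_+^2\lesssim2^{-m}\tau^{2-p\lceil m/4\rceil}.$$
If $n\ge8$, then $|W_i(8)|\ge\max(d_i,8)$. The second term thus has mean $\lesssim2^{-d_i}\Lambda^{1-p}\lesssim h(\lambda d_i)$. If $n<8$, these terms contribute $O(1)$ in total.

Let $m_i=|W_i(m')|$, which is at least $\max\{d_i,\min(n,m')\}$. For regular $i$, the third term has conditional mean $\lesssim2^{-m_i/4}$. Node $i$ is irregular with probability $\lesssim e^{-cm_i}$, independently of $\varepsilon$, and in that case $e_i=-\varepsilon_i$. Since $e^{-cm_i}\lesssim h(\lambda d_i)+e^{-cn}$, all these contributions sum to $\lesssim D(\lambda)+1$.

*The signal terms.* If $\lambda d_i<1$, then $t_i=t'=16$, and the last two terms of (15) are $\lesssim1=h(\lambda d_i)$. Otherwise $t'\le t_i=16\lambda d_i$, and we bound these terms by $t_i\beta_i+t'\beta_i'$. By regularity, $\beta_i'$ is at most 16 times the average of $|\theta_j^*-\theta_i^*|$ over $W_i(m')$.

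A window made of neighbors contributes $\lesssim\lambda\sum_{j\sim i}|\theta_j^*-\theta_i^*|$. These contributions sum to $\lesssim\lambda V$.

For a window that is a DFS block of size below $2m$, the average is at most the variation along the block. These averages therefore sum over $i$ to at most $4mV$. For $W_i(8)$, a block is used only when $d_i<8$, so $t_i\lesssim\lambda$. For $W_i(m')$ we have $t'm'\lesssim\Lambda$. Here $\Lambda\le8\lambda$, because if $\lambda<1$, then $1/\lambda\le d_i<m'=8$. Both block contributions are $\lesssim\lambda V$, which proves (14). $\square$

**Proof of Corollary 5.** Both $y$ and $y^2$ satisfy the assumption of part 2 of Theorem 4. The mean of $y^2$ is $v^*+(\theta^*)^2$, whose total variation is at most $2V$. Clipping to $[-1,1]$ does not increase the error in $\theta^*$, and squaring is 2-Lipschitz on that interval. This proves the risk bound. The two rates follow from Lemma 9, with $\lambda=(n/V)^{1/3}$ and $\lambda=C_d\log n$. $\square$

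## Appendix E. Proof of Theorem 1

**Upper bound.** If $p\le3$, apply Lemma 6(b) to $y$ with $\lambda=\lambda_*$. The bound follows from (10) and $H\lesssim1+D$.

If $p>3$, apply Lemma 6(b) to $\tilde y$ with $\lambda=\max\{\lambda_*,C_1R_{\rm N}(V)/V\}$, where $C_1$ is a large constant. By Lemma 11, it suffices to show that $\kappa(8/\lambda)\lesssim R_{\rm N}(V)$.

Take $m=\min\{\kappa(8/\lambda),\lfloor\lambda V/8\rfloor\}$ disjoint sets with $|\partial S|\le8/\lambda$. All the signals $\sum_S\pm|S|^{-1/2}\mathbf 1_S$ have total variation at most $V$. Assouad's lemma gives $R_{\rm N}(V)\ge cm$. For $C_1$ large, we have $c\lfloor\lambda V/8\rfloor>R_{\rm N}(V)$. This forces $m=\kappa(8/\lambda)$, as required.

**Lower bound.** Since $cg\in\mathcal N_p$ for some $c\le1$, scaling gives $R_p(V)\ge c^2R_{\rm N}(V)$. Condition (3) implies $\Psi(V)\ge n^{2/p}/2$. To see this, use the term $\lambda V$ when $2\bar d\lambda\ge n^{1/p}$, and use (12) otherwise. It remains to prove that $\Psi(V)\ge n^{2/p}/2$ implies $R_p(V)\gtrsim\Psi(V)$.

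Let $\lambda=\lambda_*$ and $m_i=\max(1,\lambda d_i)$. Then $\sum_im_i^{2-p}=\lambda V\ge n^{2/p}/4$. Let $J=\{i:m_i^2\le L\lambda V\}$, where $L\ge1$ is a large constant. The nodes outside $J$ contribute at most $n(L\lambda V)^{1-p/2}\le\lambda V/2$ to this sum. Therefore
$$\sum_{i\in J}m_i^{2-p}\ge\lambda V/2. \tag{16}$$

Let $\eta=1/(4L)$, and draw the coordinates of $\theta^*$ independently. For $i\in J$, with probability $m_i^{-p}/2$ let $\theta_i^*$ be uniform on $[\eta m_i,2\eta m_i]$. In all other cases let $\theta_i^*=0$. Since $d_i\le m_i/\lambda$,
$$d_i\theta_i^*\le V/2,\qquad\mathbb E\sum_id_i\theta_i^*\le\eta D(\lambda)/\lambda\le V/4 .$$
The event $\Omega_i=\{\sum_{j\ne i}d_j\theta_j^*\le V/2\}$ thus has probability at least $1/2$. On this event, $\|\nabla_G\theta^*\|_1\le\sum_jd_j\theta_j^*\le V$.

Give the errors the density (11). The pair $(\theta_i^*,y_i)$ is independent of $\Omega_i$ and of the other observations, taken jointly. So the worst-case risk of any estimator $\tilde\theta$ is at least
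$$\sum_{i\in J}\mathbb E[(\tilde\theta_i-\theta_i^*)^21_{\Omega_i}]\ge\frac12\sum_{i\in J}\mathbb E\,\mathrm{var}(\theta_i^*\mid y_i).$$

Let $f_0$ and $f_1$ be the subprobability densities of $y_i$ on $\{\theta_i^*=0\}$ and on $\{\theta_i^*\ne0\}$. For $x\in[\eta m_i,2\eta m_i]$,
$$f_0(x)\ge\tfrac12f(x)\gtrsim m_i^{-p-1},\qquad f_1(x)\ge\frac{m_i^{-p}}{2\eta m_i}\int_0^{\eta/2}f\gtrsim m_i^{-p-1}.$$
The posterior means of $\theta_i^*$ under these two alternatives differ by at least $\eta m_i$. Hence
$$\mathbb E\,\mathrm{var}(\theta_i^*\mid y_i)\ge(\eta m_i)^2\int_{\eta m_i}^{2\eta m_i}\frac{f_0f_1}{f_0+f_1}\gtrsim m_i^{2-p}.$$
Together with (16), this proves the theorem. $\square$

For the first variant in Remark 1, let $\varepsilon_i$ be a random sign times an independent copy of $\theta_i^*$. Then $\mathbb E|\varepsilon_i|^p\le1$, and $f_0,f_1\gtrsim m_i^{-p-1}$ on the same interval. For the second variant, use a constant multiple of the sum of a standard normal and an independent variable with density (11). Adding independent noise cannot reduce a minimax risk, so both lower bounds apply to this one law.

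## Appendix F. Proof of Theorem 2

Theorem 1 gives the lower bounds, and (3) gives $\Psi(V)\gtrsim n^{2/p}\gtrsim\log n$. In all three cases $H\lesssim1+D$, by Theorem 3. By (5), it therefore suffices to show that $\Gamma(C\lambda_*)\lesssim\Psi(V)$.

**Sparse graphs and grids.** By (12), $D(\lambda)\asymp nh(\lambda)$. Hence $\lambda_*\asymp(n/V)^{1/(p-1)}$, which gives the stated formulas for $\Psi$. If $p\le4$, Lemma 9(b) gives $\Gamma(\lambda_*)\lesssim1+nh(\lambda_*)\lesssim\Psi(V)$. On grids, $\lambda_*$ is of the order of a positive power of $n$, so Lemma 9(c) applies.

**General graphs.** Let $\alpha=p-2<2/3$. We show that, for every $\lambda>0$,
$$\Gamma(C\lambda)\lesssim\log n+D(\lambda). \tag{17}$$
Fix a chain from Lemma 7. We write $g=u+r$ as follows. The coordinates with $\lambda d_i<1$ go into $r$. For $x=1,2,4,\dots$, let $\mathcal U_x=\{i:x\le\lambda d_i<2x\}$, and cut the chain at the links with $w_j<s_x:=x^{1/3}/\lambda$. In each resulting interval, apply Lemma 9(a) with $b=x^{\alpha/2}$ to the coordinates in $\mathcal U_x$.

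The partial sums produced by $\mathcal U_x$ vanish at the cut links. At the other links they are at most $x^{\alpha/2-1/3}\lambda w_j$. These bounds are summable in $x$, so the chain carries $u$ at level $C\lambda$. The remainders have disjoint supports. If $N_x$ is the number of intervals that meet $\mathcal U_x$, then
$$\mathbb E\|r\|^2\lesssim D(\lambda)+\sum_xN_x .$$

If $s_x\le1$, no link is cut and $N_x\le1$. Only $O(\log n)$ of the sets $\mathcal U_x$ are nonempty, so these values of $x$ contribute $O(\log n)$. Now suppose that $s_x>1$, that is, $\lambda<x^{1/3}$. We count two kinds of intervals $S$.

First, by Lemma 7(b), the number of intervals with $|\partial S|\ge x/(2\lambda)$ is at most $16x^{-2/3}\kappa(8x^{1/3}/\lambda)$. By (9) with $\rho=2^{1/3}$, these numbers sum over $x$ to $\lesssim H(\lambda)\lesssim1+D(\lambda)$.

Second, suppose that $S$ meets $\mathcal U_x$ and that $|\partial S|<x/(2\lambda)$. The largest degree $d_*$ in $S$ satisfies $d_*\ge x/\lambda>2|\partial S|$, so $|S|\ge d_*/2$. Consequently
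$$\sum_{i\in S}h(\lambda d_i)\ge\frac{d_*}2(\lambda d_*)^{-\alpha}\ge\frac{x^{1-\alpha}}{2\lambda}\ge\frac{x^{2/3-\alpha}}2 .$$
There are thus at most $2x^{\alpha-2/3}D(\lambda)$ such intervals. These numbers sum over $x$ to $\lesssim D(\lambda)$.

Averaging over the chain and using Lemma 7(a) proves (17). $\square$
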